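# The Exact Price of Stochasticity for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many stochastic gradients are needed to match the risk of ridge regression in fixed-design least squares. Let $K=L/\lambda$, where $\lambda$ is the ridge tuning parameter and $L$ is the largest eigenvalue of the sample covariance. Full-batch gradient descent is within a constant factor of ridge after $K$ epochs. We construct a problem on which every method that linearly combines freshly sampled stochastic gradients has, after $E$ epochs, estimation risk at least $(1-o(1))(4K/(27E))^{2/3}$ times that of ridge. This covers stochastic gradient flow, and all choices of step size, batch size, momentum, averaging and weight decay, even when tuned by an oracle. We attain the bound, including its constant, on all designs whose rows are not too long. For in-sample risk, we show that SGD needs order $K$ epochs without a warm-up and order $\log K$ epochs with one.

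## 1. Introduction

Stopping an optimization algorithm early is a cheap substitute for explicit regularization. For least squares, Ali, Kolter and Tibshirani (2019) showed that gradient flow at time $t$ has at most $1.6862$ times the risk of ridge with $\lambda=1/t$, for every data matrix.

Ali, Dobriban and Tibshirani (2020) extended this comparison to stochastic gradient flow, a diffusion that models stochastic gradient descent (SGD) with step size $\epsilon$ and batch size $m$. Their bound has an additional term with prefactor $\epsilon n/m$, whose transient part they call the price of stochasticity. The term is small in their simulations, which suggests that mini-batching saves computation at little statistical cost.

In this paper, we ask whether that suggestion can be made a theorem. Could a sharper analysis, or a better-tuned algorithm, match ridge on every problem with fewer gradient evaluations than gradient descent? For estimation risk the answer is no, and we determine what a smaller budget must lose.

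**Summary of Contributions.** Write $K=L/\lambda$, and call $n$ gradient evaluations an epoch.

- On an equicorrelated design, every linear stochastic gradient method run for $E\le K$ epochs has estimation risk at least $(1-5/n-1/K)(4K/(27E))^{2/3}$ times that of ridge. Matching ridge therefore takes order $K$ epochs, the cost of gradient descent.
- We give a method whose worst-case ratio is $(1+o(1))(4K/(27E))^{2/3}$ over a class of designs that contains this example.
- We find the number of epochs needed to match ridge, in estimation and in-sample risk, for three nested classes of methods. A constant ratio $\epsilon/m$ needs order $K^2$ epochs for estimation. For in-sample risk, a warm-up reduces the cost from $K$ epochs to $\log K$.

**Outline.** Section 2 defines the methods and gives the identity behind our lower bounds. Section 3 proves the main lower bound, and Section 4 matches it. Section 5 treats schedules and in-sample risk. Section 6 discusses limitations. Auxiliary results are proved in the supplement.

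**Related Work.** *Multi-Pass SGD.* Lin and Rosasco (2017) and Pillaud-Vivien et al. (2018) bound the deviation of SGD from gradient descent. Zou et al. (2022) show, under distributional assumptions, that SGD can reach a given prediction risk with fewer gradient evaluations than gradient descent. Lin et al. (2025) and Chen et al. (2026) study this deviation in sketched linear regression, and Paquette et al. (2022) obtain exact high-dimensional risk curves. Zou et al. (2021), Wu et al. (2025) and Kahalé (2026) compare variants of SGD with ridge under random design. These works analyze particular algorithms. To our knowledge, no lower bound relative to ridge was known for all tunings at once.

*Inverse Problems.* The closest precedent for our mechanism is the saturation of SGD on smooth solutions. Jin et al. (2021) prove upper bounds showing that a sufficiently small initial step size avoids it. We quantify the computation that avoiding it must cost. Jahn et al. (2026) study minimax-optimal stopping rules for SGD.

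*Lower Bounds.* Describing first-order methods by polynomials is classical; see Arjevani and Shamir (2016) for finite sums, where the target is optimization error. Our variance bound is in the spirit of the Cramér–Rao bounds for stochastic approximation (Duchi and Ruan, 2021). Here, however, the method need not solve any prescribed optimization problem, and it may be tuned to the instance.

## 2. Preliminaries

### 2.1 Least Squares, Ridge Regression, and Risk

Let $X\in\mathbb R^{n\times p}$ be fixed, with rows $x_i$, and let $y=X\beta_0+\eta$ with $\eta\sim(0,\sigma^2I)$. The matrix $\Sigma=X^TX/n$ has eigenvalues $s_1\ge\dots\ge s_p$ and eigenvectors $v_b$. Throughout, $L$ and $R$ satisfy $s_1\le L\le R^2$ and $\max_i\|x_i\|\le R$. We fix $\lambda\in(0,L]$ and put $K=L/\lambda$.

Write $\|u\|_H^2=u^THu$, and define
$$\mathrm{Risk}_\omega(\hat\beta)=\mathbb E\|\hat\beta-\beta_0\|_{\Sigma^\omega}^2 .$$
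This is the estimation risk for $\omega=0$ and the in-sample risk for $\omega=1$.

A *filter* is a function $\varphi$ with $\varphi(0)=0$. The estimator $\Sigma^+\varphi(\Sigma)X^Ty/n$ has risk
$$\sum_b s_b^\omega(1-\varphi(s_b))^2(v_b^T\beta_0)^2+\frac{\sigma^2}{n}\sum_{b:\,s_b>0}s_b^{\omega-1}\varphi(s_b)^2. \tag{1}$$
The ridge estimator $\hat\beta^{\rm ridge}$ has filter $s/(s+\lambda)$. Gradient descent with $\lceil K\rceil$ steps of size $1/L$ has filter $1-(1-s/L)^{\lceil K\rceil}$, so by (1) it is within a universal factor of ridge in both risks.

Replacing $(X,y,\lambda)$ by $(X/\sqrt L,\,y/\sqrt L,\,\lambda/L)$ preserves $K$ and all risk ratios. We therefore take $L=1$ in every proof.

### 2.2 Linear Stochastic Gradient Methods

A *linear method* has $k$ rounds. Round $j$ draws a batch $\mathcal I_j$ of $m_j$ independent uniform indices. For real coefficients $\gamma_{jl}$ and $\gamma_l$, it computes
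$$\beta_j=\sum_{l<j}\gamma_{jl}\,g_l,\qquad g_j=\frac1{m_j}\sum_{i\in\mathcal I_j}x_i(y_i-x_i^T\beta_j),\qquad \hat\beta=\sum_{l\le k}\gamma_l\,g_l. \tag{2}$$
It uses at most $E$ epochs if $\sum_jm_j\le N:=nE$. The class includes SGD with arbitrary step sizes of either sign, momentum, averaging and weight decay.

Except in Theorem 1, the coefficients and batch sizes do not depend on $y$. Then $\hat\beta=\mathsf Ay$ for a random matrix $\mathsf A$ independent of $y$. The risk is the sum of its values in the *signal case* ($\sigma=0$) and the *noise case* ($\beta_0=0$), and the same is true of ridge.

### 2.3 Basic Properties

Let $r_j=y-X\beta_j$ and $\xi_j=g_j-X^Tr_j/n$. Given $y$, the $\xi_j$ are martingale differences with conditional covariance $\mathrm{Cov}_i(x_ir_{ji})/m_j$, where $i$ is uniform.

Put $\ell_j=\mathbb E\|r_j\|^2/n$ and $F_j=\max_i\mathbb E r_{ji}^2$. For any function $h\ge0$,
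$$\mathbb E\,\xi_j\xi_j^T\preceq\frac{F_j}{m_j}\Sigma,\qquad \mathbb E\|\xi_j\|_{h(\Sigma)}^2\le\frac{\ell_j}{m_j}\max_i\|x_i\|^2_{h(\Sigma)},\qquad \|x_i\|^2_{h(\Sigma)}\le n\sup_{0\le s\le L}sh(s). \tag{3}$$
The last inequality holds because $x_ix_i^T\preceq n\Sigma$.

**Lemma 1.** *Fix $X$, $y$ and a linear method. There are polynomials $P_j$ and $\rho_j$, depending only on the coefficients, such that with $\varphi(s)=s\sum_jP_j(s)$,*
$$\hat\beta=\Sigma^+\varphi(\Sigma)X^Ty/n+\sum_jP_j(\Sigma)\xi_j,\qquad \mathbb E r_j=\rho_j(XX^T/n)\,y.$$
*Moreover, for all real $a$ and $s$,*
$$\varphi(a)-\varphi(s)=(a-s)\sum_jP_j(s)\rho_j(a). \tag{4}$$

We call $\varphi$ the filter of the method. In (4), $\rho_j(a)$ is the signal left unfitted at eigenvalue $a$ in round $j$. The factor $P_j(s)$ is the weight with which that round's sampling error reaches the output at eigenvalue $s$. A method cannot treat two eigenvalues differently while keeping all these products small.

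Our examples exploit this. Let $v=\mathbf 1/\sqrt n$ and $\Pi=vv^T$, and define the $n\times n$ design
$$X(a,s)=\sqrt n\,\big(\sqrt a\,\Pi+\sqrt s\,(I-\Pi)\big).$$
Its covariance $\Sigma=a\Pi+s(I-\Pi)$ is equicorrelated, and its rows have squared norm $a+(n-1)s$.

**Lemma 2.** *Fix $n\ge2$, $X=X(a,s)$, and $y$ with average entry $\bar y$. Every linear method satisfies*
$$\mathbb E\|(I-\Pi)(\hat\beta-\mathbb E\hat\beta)\|^2\ge(n-1)\,s\,\bar y^2\sum_j\frac{P_j(s)^2\rho_j(a)^2}{m_j}.$$

## 3. Lower Bounds on the Estimation Risk

In this section and the next, define
$$M=\Big(\frac{4K}{27E}\Big)^{1/3}.$$

**Theorem 1.** *Let $n\ge4$ and $1\le E\le K$. Take*
$$X=X\Big(L,\frac{\lambda}{3M}\Big),\qquad\beta_0=v,\qquad\eta\sim N(0,\sigma^2I),\qquad\sigma^2=\frac{3M\lambda^3}{2L^2}.$$
*Every linear method using at most $E$ epochs satisfies*
$$\mathrm{Risk}_0(\hat\beta)\ge\Big(1-\frac5n-\frac1K\Big)\Big(\frac{4K}{27E}\Big)^{2/3}\mathrm{Risk}_0(\hat\beta^{\rm ridge}).$$
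*This holds even if its coefficients, batch sizes and number of rounds depend on $X$, $y$, $\beta_0$ and $\sigma$.*

*Proof.* Let $s=\lambda/(3M)$, so that $s\le\lambda\le1$. Condition on $y$, which fixes the method, and put $W=\|(I-\Pi)y\|^2/(ns)$. By Lemma 1,
$$\|\mathbb E[\hat\beta\mid y]-v\|^2=(1-\bar y\varphi(1))^2+W\varphi(s)^2.$$
By (4) and Cauchy–Schwarz,
$$(\varphi(1)-\varphi(s))^2\le N\sum_jP_j(s)^2\rho_j(1)^2/m_j.$$
Lemma 2 now gives
$$\mathbb E\big[\|\hat\beta-v\|^2\mid y\big]\ge(1-\bar y\varphi(1))^2+\frac{(n-1)s}{N}\,\bar y^2(\varphi(1)-\varphi(s))^2+W\varphi(s)^2. \tag{5}$$

The numbers $1-\bar y\varphi(1)$, $\bar y(\varphi(1)-\varphi(s))$ and $\bar y\varphi(s)$ sum to one. By Cauchy–Schwarz again, the right side of (5) is at least
$$\Big(1+\frac N{(n-1)s}+\frac{\bar y^2}{W}\Big)^{-1}.$$
The variables $\bar y\sim N(1,\sigma^2/n)$ and $W\sim\sigma^2\chi^2_{n-1}/(ns)$ are independent. Jensen's inequality therefore yields
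$$\frac1{\mathrm{Risk}_0(\hat\beta)}\le1+\frac n{n-1}\cdot\frac Es+\frac{n+\sigma^2}{n-3}\cdot\frac s{\sigma^2}.$$
Our choices give $E/s=4K^2/(9M^2)$ and $s/\sigma^2=2K^2/(9M^2)$. Since $E,K\ge1$, we also have $\sigma^2\le1$, $M\le K$ and $3M^2/(2K^2)\le1/K$. Hence
$$\frac1{\mathrm{Risk}_0(\hat\beta)}\le\frac{2K^2}{3M^2}\cdot\frac{n+1}{n-3}\Big(1+\frac1K\Big).$$

On the other hand, (1) gives
$$\mathrm{Risk}_0(\hat\beta^{\rm ridge})\le\lambda^2+\frac{\sigma^2}n+\frac{\sigma^2s}{\lambda^2}\le\frac3{2K^2}\Big(1+\frac1n\Big).$$
The ratio of the risks is thus at least $M^2(1-4/n)(1-1/K)(1-1/n)$, which proves the claim. ∎

**Remark 1.** Theorem 1 also covers stochastic gradient flow, with any stopping time $t$ chosen in advance and any time-varying noise scale $\zeta(\tau)$ in place of $\epsilon/m$. Its cost is $N=\int_0^td\tau/\zeta(\tau)$. By Itô's isometry, Lemma 2 holds with the sum replaced by $\int_0^t\zeta(\tau)e^{-2(t-\tau)s-2\tau a}d\tau$. The filter $\varphi(u)=1-e^{-tu}$ satisfies
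$$\varphi(a)-\varphi(s)=(a-s)\int_0^te^{-(t-\tau)s-\tau a}\,d\tau,$$
which replaces (4). The rest of the proof is unchanged. So no improvement of the bound of Ali, Dobriban and Tibshirani (2020) can give a constant multiple of the ridge risk, for all $X$, in $o(K)$ epochs.

**Remark 2.** The loss is caused entirely by sampling. On the problem in Theorem 1, with $L=1$, a single full gradient step of size one has risk at most $\sigma^2$. This is below the ridge risk once $K\ge6$.

The effect does not rely on the symmetry of the example. For any $X$, and $b\ge2$ with $s_b>0$, define
$$\kappa_b=\frac1{ns_1s_b}\sum_i(x_i^Tv_1)^2(x_i^Tv_b)^2.$$
For instance, $\kappa_b=1$ when the leading direction is an intercept and the other columns are centered.

**Proposition 1.** *Fix any $X\neq0$ and $\sigma>0$, and let $\beta_0=v_1$. Every linear method with at most $N$ gradient evaluations has*
$$\mathrm{Risk}_0(\hat\beta)\ge\frac{G}{1+G},\qquad G=\sum_{b\ge2:\ s_b,\kappa_b>0}\Big(\frac{ns_b}{\sigma^2}+\frac{Ns_1}{\kappa_bs_b}\Big)^{-1}.$$

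## 4. A Matching Upper Bound

Our methods are built from the iteration
$$\beta_1=0,\qquad\beta_{j+1}=\frac{c_j}{c_{j+1}}\Big(\beta_j+\frac{g_j}L\Big),\qquad\hat\beta=\frac{\sum_{j=1}^{k+1}c_j\beta_j}{\sum_{j=1}^{k+1}c_j}. \tag{6}$$
The choice $c_j=1$ is *averaged SGD*. We call the choice $c_j=j$ *anchored SGD*, since it shrinks toward the origin as in Halpern (1967).

For $T>0$, let $\psi(s)=\min\{1,1/(Ts)\}$. For a method $\hat\beta=\mathsf Ay$, let $\Delta=\mathsf A-\mathbb E\mathsf A$. We call the method *$(T,e)$-accurate* if
$$\mathbb E\,\Delta\Delta^T\preceq\frac en\,T^2\,\Sigma\,\psi(\Sigma)^2, \tag{7}$$
$$\mathbb E\|\Delta X\theta\|^2_{\Sigma^\omega}\le e\,T^{1-\omega}\|\psi(\Sigma)\theta\|_\Sigma^2\quad\text{for all }\theta\text{ and }\omega\in\{0,1\}. \tag{8}$$
These inequalities control the sampling variance in the noise case and the signal case, respectively.

**Lemma 3.** *Fix $X$, and let $T=(k+1)/L$. The filters of both methods in (6) satisfy $0\le\varphi(s)\le\min\{1,Ts\}$ and $1-\varphi(s)\le2\psi(s)$ on $[0,L]$.*

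*(a) Anchored SGD with constant batch size $m\ge4R^2/L$ is $(T,8n/(mk))$-accurate. Its filter is nondecreasing, and*
$$\frac{ks}{3L}\Big(1-\frac{ks}L\Big)\le\varphi(s)\le\frac{ks}{3L}.$$

*(b) Fix $\omega$, and let $\nu_j=j(j/k)^{1-\omega}$. Averaged SGD with $m_j\ge4R^2/L+4n/\nu_j$ satisfies (7) with $e=1/2$, and $\mathbb E\|\Delta X\theta\|^2_{\Sigma^\omega}\le2\|\psi(\Sigma)\theta\|^2_{\Sigma^\omega}$.*

To *restart* a method is to run it on the current residual, with fresh samples, and add the result to the current estimate. This produces another linear method.

**Lemma 4.** *Suppose a method is $(T,e)$-accurate and its filter satisfies $0\le\varphi\le1$. Running it $j$ times with restarts gives a $(T,\,j(1+e)^je)$-accurate method with filter $1-(1-\varphi)^j$.*

**Theorem 2.** *Suppose $E\to\infty$, $K/E\to\infty$ and $MR^2/\lambda=o(nE)$. There are linear methods using at most $E$ epochs, and depending only on $(n,E,L,R,\lambda)$, such that*
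$$\mathrm{Risk}_0(\hat\beta)\le(1+o(1))\Big(\frac{4K}{27E}\Big)^{2/3}\mathrm{Risk}_0(\hat\beta^{\rm ridge}),$$
*uniformly over $\beta_0$, $\sigma$ and all $X$ with $s_1\le L$ and $\max_i\|x_i\|\le R$.*

**Remark 3.** The quantity $MR^2/\lambda$ is the cost of reaching time $M/\lambda$ by single-sample SGD with step size $1/R^2$. The design in Theorem 1 has $MR^2/\lambda\le MK+n$, so it meets the condition whenever $n\ge K^{4/3}$. In this regime the two theorems identify the minimax ratio, and oracle tuning does not improve it.

*Proof of Theorem 2.* The method has two stages. The first spends almost the whole budget fitting the largest eigenvalues. The second produces a filter close to $\min\{1,Ts\}$, where $T=M/\lambda=MK$. The constant arises from $\max_{0\le x\le1}x(1-x)^2=4/27$.

Let $\chi(s)=\lambda/(s+\lambda)$. Write $B=\|\chi(\Sigma)\beta_0\|^2$ for the squared bias of ridge and $V$ for its variance. Fix $\delta\in(0,1/14)$. Below, $C$ depends only on $\delta$, and constants in $O(\cdot)$ are universal. Limits are taken with $\delta$, and an integer $d$ chosen later, held fixed.

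*The second stage.* Let $\varphi_0$ be the filter of anchored SGD with $k=\lfloor3\delta T\rfloor$. For large $T$, Lemma 3(a) gives $\varphi_0(s)\le\delta Ts$ everywhere, and $\varphi_0(s)\ge\delta(1-7\delta)Ts$ for $s\le2/T$. By monotonicity, $\varphi_0\ge\delta$ beyond $2/T$. Thus $f(u)=(1-u/\delta)_+$ satisfies
$$(1-Ts)_+\le f(\varphi_0(s))\le(1-(1-7\delta)Ts)_+.$$

The function $(f(u)-1+u)/(u(1-u))$ extends continuously to $[0,1]$. By the Weierstrass theorem, there is a polynomial $\pi$ with $|\pi(u)-f(u)|\le\delta u(1-u)$ on $[0,1]$. Since $\pi(1)=0$ and $\pi(0)=1$, we can write $\pi(u)=\sum_{j=1}^D\pi_j(1-u)^j$ with $\sum_j\pi_j=1$.

Run anchored SGD $D$ times with restarts, using batch size $\lfloor\delta N/(Dk)\rfloor$. By assumption this eventually exceeds $4R^2$. Combine the $D$ successive estimates with weights $\pi_j$, and call the resulting method $\mathsf A$. By Lemmas 3 and 4 and Cauchy–Schwarz, it is $(T,C/E)$-accurate.

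Its filter is $1-\rho_*$, where $\rho_*=\pi\circ\varphi_0$. Using $1-\varphi_0(s)\le2/(3\delta Ts)$, we get
$$|\rho_*(s)|\le C\psi(s),\qquad|1-\rho_*(s)|\le(1+\delta^2)Ts,\qquad Ts\,\rho_*(s)^2\le\tfrac4{27}+O(\sqrt\delta). \tag{9}$$

*The first stage.* Take $d-1$ steps of SGD from zero, with step size one and batch size $m_0=\lfloor\delta N/d\rfloor$. Evaluate $g_d$ at the average of the $d$ points visited, with batch size $\lfloor(1-2\delta)N\rfloor$. Set $\beta'=d\,g_d$. For this stage,
$$d\rho_d(s)=\sum_{l=0}^{d-1}(1-s)^l,\qquad P_d=d,\qquad|P_j(s)|\le ds\quad(j<d),$$
and the filter is $1-(1-s)^d$.

Each query point differs from its mean by $\sum_{l<j}Q_{jl}(\Sigma)\xi_l$, for polynomials with $|Q_{jl}|\le1$ on $[0,1]$. Let $e_0=n/m_0$, so that $e_0\le Cd/E$. By (3), in the signal and noise cases respectively,
$$\ell_j\le\|\rho_j(\Sigma)\beta_0\|_\Sigma^2+e_0\sum_{l<j}\ell_l,\qquad F_j\le\sigma^2+e_0\sum_{l<j}F_l.$$
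We have $\|\beta_0\|_\Sigma^2\le4K^2B$ and $(s+\lambda)\,d\rho_d(s)\le1+d\lambda$. It follows that, eventually,
$$\ell_j\le8K^2B,\qquad d^2\ell_d\le(1+o(1))K^2B,\qquad F_j\le2\sigma^2. \tag{10}$$

The final estimator is $\hat\beta=\beta'+\mathsf A(y-X\beta')$. It uses at most $N$ gradient evaluations.

*The signal case.* Here $\hat\beta-\beta_0=(I-\mathsf AX)(\beta'-\beta_0)$. By (8), the risk is at most $\mathbb E\|\beta'-\beta_0\|^2_{h(\Sigma)}$, where
$$h(s)=\rho_*(s)^2+(C/E)\,Ts\,\psi(s)^2.$$
By (9), $\sup_s sh(s)\le(4/27+O(\sqrt\delta)+o(1))/T$ and $\sup_s s^3h(s)=o(1/T)$. Lemma 1, (3) and (10) then give
$$\mathrm{Risk}_0(\hat\beta)\le\|(I-\Sigma)^d\beta_0\|^2_{h(\Sigma)}+\frac{(1+o(1))K^2B}{(1-2\delta)E}\sup_s sh(s)+8d^3e_0K^2B\sup_s s^3h(s).$$
Since $K^2/(ET)=27M^2/4$, the last two terms total at most $(1+O(\sqrt\delta)+o(1))M^2B$.

For the first term, we use
$$\psi\le2\chi,\qquad Ts\,\psi(s)^2\le4\chi(s)^2(1+sK/M),\qquad s(1-s)^{2d}\le1/d.$$
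These bound it by $C(1+M^2/d)B$, with $C$ independent of $d$. Choose $d\ge C/\delta$. As $M\to\infty$, the signal risk is at most $(1+O(\sqrt\delta)+o(1))M^2B$.

*The noise case.* The overall filter is $\varphi(s)=1-\rho_*(s)(1-s)^d$. By (9), $|\varphi(s)|\le\min\{C,\ (1+\delta^2)Ts+Cds\}$. Therefore
$$|\varphi(s)|\,\frac{s+\lambda}s\le C+(1+\delta^2)M+Cd\lambda.$$
By (1), the conditional mean of $\hat\beta$ contributes at most $(1+O(\delta)+o(1))M^2V$.

The remainder is a sum of two uncorrelated terms,
$$\hat\beta-\mathbb E[\hat\beta\mid y]=\rho_*(\Sigma)\big(\beta'-\mathbb E[\beta'\mid y]\big)+\Delta(y-X\beta').$$
By (3) and (10), the vector $\beta'-\mathbb E[\beta'\mid y]$ has second moment matrix at most $2d^3e_0\sigma^2\Sigma/n$. Since $\sigma^2\mathrm{tr}(\Sigma)/n\le4V$, the first term contributes $o(V)$. The same bound shows that $y-X\beta'$ has second moment matrix at most $(1+o(1))\sigma^2I$. By (7) and $T\psi(s)\le2M/(s+\lambda)$, the second term contributes at most $CM^2V/E=o(M^2V)$.

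Adding the two cases gives the ratio $(1+O(\sqrt\delta)+o(1))M^2$. Letting $\delta\to0$ sufficiently slowly completes the proof. ∎

## 5. Schedules and In-Sample Risk

We now ask what ordinary SGD can achieve. A *schedule* is an iteration $\beta_{j+1}=\beta_j+\epsilon_jg_j$, with $\beta_1=0$, $0<\epsilon_j\le1/L$ and arbitrary batch sizes. Its output is any convex combination $\sum_{j\le k+1}w_j\beta_j$. It has *no warm-up* if $\epsilon_j/m_j$ is nonincreasing. This includes constant step sizes, decaying step sizes and growing batches.

Let $n\ge K$, and consider all problems with $s_1\le L$ and $\max_i\|x_i\|^2\le R^2:=L+n\lambda$. These problems favor SGD, because with step size $1/R^2$ it reaches time $1/\lambda$ in about two epochs. A method chosen from $(n,L,\lambda)$ is *$\Gamma$-competitive* if its risk is at most $\Gamma$ times that of ridge on all of them.

**Theorem 3.** *There is a universal $\Gamma_0$ with the following property. For $\Gamma\ge\Gamma_0$ and $n\ge K\ge K_0(\Gamma)$, the least number of epochs of a $\Gamma$-competitive method is as below, up to factors depending only on $\Gamma$.*

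| Class of methods | Estimation risk | In-sample risk |
|---|---|---|
| Schedules with no warm-up | $K^2$ | $K$ |
| All schedules | $K$ | $\log K$ |
| All linear methods | $K$ | $1$ |

*Proof. Upper bounds.* Take $k=\lceil K\rceil$ in Lemma 3. Then $\psi(s)\le2\lambda/(s+\lambda)$ and $T\psi(s)\le6/(s+\lambda)$. By (1), averaged SGD as in Lemma 3(b) is $\Gamma_0$-competitive.

Note that $kR^2\le4n$. The smallest allowed batches therefore cost $O(1+\sum_j1/\nu_j)$ epochs, which is $O(K)$ for $\omega=0$ and $O(\log K)$ for $\omega=1$. Using the first of these batch sizes in every round costs $O(K^{2-\omega})$ epochs and has no warm-up.

Finally, by Lemma 3(a), anchored SGD with $m=\lceil4R^2+n/k\rceil$ is $\Gamma_0$-competitive for $\omega=1$. It costs $O(1)$ epochs.

*Lower bounds for linear methods.* The design in Theorem 1 belongs to the class, so order $K$ epochs are needed for $\omega=0$.

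For $\omega=1$, take $X(1,0)$, $\beta_0=v$ and $\sigma^2=n\lambda^2$. All rows equal $v$, so $\mathbb E\|\xi_j\|^2=\sigma^2(n-1)/(nm_j)$. Since $\sum_jP_j(1)=\varphi(1)$, Cauchy–Schwarz gives
$$\mathrm{Risk}_1(\hat\beta)\ge(1-\varphi(1))^2+\frac{\varphi(1)^2}{2EK^2}\ge\frac1{1+2EK^2}.$$
The ridge risk is at most $2/K^2$, so $E\ge1/(4\Gamma)-1/(2K^2)$.

*Lower bounds for schedules.* Let $\tau_j=\sum_{l<j}\epsilon_l$. For $u\in[0,1]$, the polynomial $\rho_j(u)=\prod_{l<j}(1-\epsilon_lu)$ lies in $[0,1]$ and is at least $1-u\tau_j$. Also $1-\varphi=\sum_jw_j\rho_j$, and
$$P_j(s)=\epsilon_j\sum_{l>j}w_l\prod_{j<q<l}(1-\epsilon_qs)\ge\epsilon_j\Big(1-\varphi(s)-\sum_{l\le j}w_l\Big). \tag{11}$$

Set $s=\lambda/(4\sqrt\Gamma)$. Competitiveness on $X(s,s)$ with $\beta_0=0$ forces $\varphi(s)\le\sqrt\Gamma\,s/\lambda=1/4$. Next take $X(a,s)$ with $\beta_0=v$ and $\sigma=0$, so that $\bar y=\sqrt a$. By Lemma 2, for every $a\in(0,1]$,
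$$a^\omega(1-\varphi(a))^2+(n-1)s^{1+\omega}a\sum_j\frac{P_j(s)^2\rho_j(a)^2}{m_j}\le\Gamma a^{\omega-2}\lambda^2. \tag{12}$$

Let $t_0=K/(16\sqrt\Gamma)$. At $a=1/(2t_0)$, (12) gives $1-\varphi(a)\le1/8$. The iterates with $\tau_l\le t_0$ have $\rho_l(a)\ge1/2$, so their total weight is at most $1/4$. Hence $\tau_{k+1}>t_0$, and (11) gives $P_j(s)\ge\epsilon_j/2$ whenever $\tau_j\le t_0$.

Now apply (12) with $a=1/(2t)$. With $C$ depending only on $\Gamma$,
$$\sum_{j:\,\tau_j\le t}\frac{\epsilon_j^2}{m_j}\le\frac{C\lambda^{1-\omega}t^{3-\omega}}n\qquad(1\le t\le t_0). \tag{13}$$

Take $\omega=1$ and $4\le t\le t_0$. The steps with $t/2<\tau_j\le t$ have total length at least $t/2-1\ge t/4$. By Cauchy–Schwarz and (13), they use at least $n/(16C)$ gradient evaluations. Summing over dyadic $t$ gives order $\log K$ epochs.

Finally, suppose there is no warm-up, and let $\omega$ be either value. The steps with $\tau_j\le1$ have total length in $(1,2]$. By (13), one of them has $\epsilon_j/m_j\le C\lambda^{1-\omega}/n$. All later steps inherit this bound, and their total length is at least $t_0-2$. Thus $N\ge(t_0-2)\,nK^{1-\omega}/C$, which is of order $nK^{2-\omega}$. ∎

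**Remark 4.** Warm-up is usually motivated by instability early in the training of neural networks (Goyal et al., 2017). Here it is needed for a quadratic loss, for a statistical reason. The first residuals are large, and sampling leaks them into directions with small eigenvalues. An early-stopped run never corrects those directions.

## 6. Discussion

We determined the worst-case price of stochasticity relative to ridge regression. For estimation risk it cancels the computational savings of mini-batching, however the method is tuned. This is consistent with the favorable simulations of Ali, Dobriban and Tibshirani (2020), since our example has low noise and a signal along the leading eigenvector.

The lower bounds assume independent uniform sampling and scalar coefficients that do not depend on the sampled indices. Some such restriction is necessary, because about $n\log n$ draws reveal every row. Variance reduction, reshuffling, preconditioning and step sizes that react to the trajectory are not covered. The exact ratio for designs whose rows are too long for Theorem 2 remains open.

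## Supplementary Material

### S.1 Proof of Lemma 1

Write $z=X^Ty/n$, so that $g_j=(z+\xi_j)-\Sigma\beta_j$. Induction in (2) gives polynomials $Q_{jl}$ and $P_j$, determined by the coefficients, with
$$\beta_j=\sum_{l<j}Q_{jl}(\Sigma)(z+\xi_l),\qquad\hat\beta=\sum_jP_j(\Sigma)(z+\xi_j).$$
The first two claims follow, with $\rho_j(s)=1-s\sum_lQ_{jl}(s)$.

These formulas are algebraic identities, valid for arbitrary inputs $\xi_j$. Run the recursion in one dimension with $\Sigma=z=a$ and $\xi_j=0$. Then $\beta_j=1-\rho_j(a)$, the output is $\varphi(a)$, and
$$g_j=a\rho_j(a)=s-s\beta_j+(a-s)\rho_j(a).$$
The same sequence therefore solves the recursion with $\Sigma=z=s$ and $\xi_j=(a-s)\rho_j(a)$. So its output also equals $\varphi(s)+(a-s)\sum_jP_j(s)\rho_j(a)$. ∎

### S.2 Proof of Lemma 2

Let $u_i$ be the $i$th standard basis vector. Then $(I-\Pi)x_i=\sqrt{ns}\,(I-\Pi)u_i$. For any $r\in\mathbb R^n$ with average entry $\bar r$,
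$$\mathrm{tr}\,\mathrm{Cov}_i\big((I-\Pi)x_ir_i\big)=\frac{(n-1)s}n\|r\|^2-\frac sn\|(I-\Pi)r\|^2\ge(n-1)s\,\bar r^2.$$
By Lemma 1, $\mathbb E\bar r_j=\rho_j(a)\bar y$. Jensen's inequality gives
$$\mathbb E\|(I-\Pi)\xi_j\|^2\ge(n-1)s\,\rho_j(a)^2\bar y^2/m_j.$$
Finally, $(I-\Pi)(\hat\beta-\mathbb E\hat\beta)=\sum_jP_j(s)(I-\Pi)\xi_j$ is a sum of uncorrelated terms. ∎

### S.3 Proof of Proposition 1

Consider the signal case, and let $b\ge2$. The map $r\mapsto\mathrm{Var}_i((x_i^Tv_b)r_i)$ is convex. At $\mathbb Er_j=\rho_j(s_1)Xv_1$ it equals $\rho_j(s_1)^2\kappa_bs_1s_b$. By Jensen's inequality, Cauchy–Schwarz and (4),
$$\mathrm{Var}(v_b^T\hat\beta)\ge\kappa_bs_1s_b\sum_j\frac{P_j(s_b)^2\rho_j(s_1)^2}{m_j}\ge\frac{\kappa_bs_b}{Ns_1}\big(\varphi(s_1)-\varphi(s_b)\big)^2.$$
By (1), the noise case adds at least $\sigma^2\varphi(s_b)^2/(ns_b)$ in direction $v_b$. Minimizing over each $\varphi(s_b)$ leaves
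$$\mathrm{Risk}_0(\hat\beta)\ge(1-\varphi(s_1))^2+G\varphi(s_1)^2\ge\frac G{1+G}.\qquad∎$$

### S.4 Proof of Lemma 3

Here $T=k+1$. Write $\alpha=1-s$ and $Z=\sum_{j\le k+1}c_j$, and note that $\sum_{l=0}^k\alpha^l\le T\psi(s)$. Unrolling (6) gives
$$c_j\big(\beta_j-\mathbb E[\beta_j\mid y]\big)=\sum_{l<j}c_l(I-\Sigma)^{j-1-l}\xi_l,\qquad P_j(s)=\frac{c_j}Z\sum_{l=0}^{k-j}\alpha^l\le\frac{c_j}ZT\psi(s). \tag{S.1}$$

*The filters.* By (S.1), $0\le\varphi(s)\le sT\psi(s)=\min\{1,Ts\}$. We have $\rho_j=\alpha^{j-1}$ for averaged SGD, and $j\rho_j=\sum_{l=0}^{j-1}\alpha^l$ for anchored SGD. In the latter case $Z\ge T^2/2$. In both cases, $0\le\rho_j\le1$ and $1-\varphi=\sum_jc_j\rho_j/Z\le2\psi$.

For anchored SGD, $\varphi(s)=\mathbb E[1-(1-s)^J]$, where $\Pr(J=l)=(k+1-l)/Z$ for $0\le l\le k$. This is nondecreasing in $s$, and $\mathbb EJ=k/3$. The filter bounds in (a) follow from $ls(1-ks)\le1-(1-s)^l\le ls$.

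*The noise case.* We show by induction that $F_j\le2\sigma^2$, as in the covariance bounds of Jain et al. (2017). Suppose this holds for all $l<j$. We have $c_l\le c_j$, $m_l\ge2R^2$ and $s\sum_{u\ge0}\alpha^{2u}\le1$. So by (3) and (S.1), the vector $\beta_j-\mathbb E[\beta_j\mid y]$ has second moment matrix at most $(\sigma^2/R^2)I$. Each entry of $\mathbb E[r_j\mid y]$ has second moment at most $\sigma^2$, and hence $F_j\le2\sigma^2$.

Applying (3) and (S.1) to the output gives
$$\mathbb E\,\Delta\Delta^T\preceq2\sum_{j\le k}\frac{c_j^2}{m_jZ^2}\;T^2\Sigma\psi(\Sigma)^2.$$
The prefactor is at most $8/(mk)$ in case (a). It is at most $1/(2n)$ in case (b), where $m_j\ge4n/k$. This proves (7).

*The signal case.* Let $y=X\theta$ and $\bar\ell_j=\|\rho_j(\Sigma)\theta\|_\Sigma^2$. Since $s^{1+\omega}T^2\psi(s)^2\le T^{1-\omega}$, (3) and (S.1) give
$$\mathbb E\|\Delta X\theta\|^2_{\Sigma^\omega}\le nT^{1-\omega}\sum_{j\le k}\frac{c_j^2\ell_j}{m_jZ^2}. \tag{S.2}$$

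We next bound a weighted sum of the $\ell_j$. In case (a), put $\nu_j=1$ and $q=0$. In case (b), keep the stated $\nu_j$ and put $q=2$. In both cases,
$$\nu_{l+u}\le2\nu_l+qu\quad(l+u\le k),\qquad m_l\ge4R^2+2qn/\nu_l.$$
By (S.1),
$$\sum_{j\le k}\nu_jc_j^2(\ell_j-\bar\ell_j)\le\sum_{l\le k}c_l^2\,\mathbb E\|\xi_l\|^2_{h_l(\Sigma)},\qquad h_l(s)=s\sum_{u=1}^{k}(2\nu_l+qu)\alpha^{2(u-1)}.$$
We have $s\sum_u\alpha^{2(u-1)}\le1$ and $s^2\sum_uu\,\alpha^{2(u-1)}\le1$. Using $\|x_i\|\le R$ for the first part of $h_l$ and (3) for the second, we get
$$\|x_i\|^2_{h_l(\Sigma)}\le2\nu_lR^2+qn\le\nu_lm_l/2.$$
Hence $\mathbb E\|\xi_l\|^2_{h_l(\Sigma)}\le\nu_l\ell_l/2$, and rearranging gives
$$\sum_{j\le k}\nu_jc_j^2\ell_j\le2\sum_{j\le k}\nu_jc_j^2\bar\ell_j. \tag{S.3}$$

In case (a), $j^2\bar\ell_j\le T^2\|\psi(\Sigma)\theta\|_\Sigma^2$ and $Z\ge T^2/2$. Thus (S.2) and (S.3) give (8) with $e=8n/(mk)$.

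In case (b), $Z=T$ and $n/m_j\le\nu_j/4$. So the right side of (S.2) is at most $\frac12T^{-1-\omega}\sum_j\nu_j\bar\ell_j$. For each eigenvalue $s>0$,
$$s\sum_{j\le k}\nu_j\alpha^{2(j-1)}\le2sk^{\omega-1}\min\{k,1/s\}^{3-\omega}\le2k^{\omega-1}s^\omega T^2\psi(s)^2.$$
The total is therefore at most $(T/k)^{1-\omega}\|\psi(\Sigma)\theta\|^2_{\Sigma^\omega}$, and $T/k\le2$. ∎

### S.5 Proof of Lemma 4

Let $\mathsf A_l$ be independent copies of the method, and let $\Delta_l=\mathsf A_l-\mathbb E\mathsf A_l$. The residual after $l$ runs is $\mathsf S_ly$, where $\mathsf S_0=I$ and $\mathsf S_l=(I-X\mathsf A_l)\mathsf S_{l-1}$. Taking expectations gives the stated filter. The method after $j$ runs differs from its mean by
$$\sum_{l\le j}(I-\varphi(\Sigma))^{j-l}\Delta_l\mathsf S_{l-1},$$
which is a sum of martingale differences.

By (7) and $Ts\psi(s)\le1$, we have $\mathbb E(I-X\mathsf A_l)(I-X\mathsf A_l)^T\preceq(1+e)I$. Hence $\mathbb E\,\mathsf S_l\mathsf S_l^T\preceq(1+e)^lI$. Applying (7) to each term proves (7) with constant $j(1+e)^je$.

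Next, $\mathsf S_lX\theta=X\theta_l$, where $\theta_0=\theta$ and $\theta_l=(I-\mathsf A_lX)\theta_{l-1}$. Since $\psi\le1$, (8) with $\omega=1$ gives
$$\mathbb E\|\psi(\Sigma)\theta_l\|_\Sigma^2\le(1+e)\,\mathbb E\|\psi(\Sigma)\theta_{l-1}\|_\Sigma^2.$$
Applying (8) to each term proves (8) with the same constant. ∎
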